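\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\VC}{\mathsf{VCDim}}
\newcommand{\CD}{\mathsf{CD}}

\title{On Learning Trustable Verifiers from Correct Traces:\\ Optimal Sample Complexity and a Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Chain-of-Thought verifier is trustable if, on all but an $\epsilon$ fraction of problems, it rejects every faulty reasoning trace and accepts a $1-\eta$ fraction of the correct ones. Balcan, Blum, Li and Sharma showed that, for a finite verifier class $H$, such a verifier can be learned from $O(|H|/(\eta\epsilon))$ problems with one correct trace each. They asked when the linear dependence on $|H|$ can be avoided. We replace $|H|$ by $\frac{s}{\epsilon}\ln(1+\frac{\epsilon|H|}{s})$, where $s$ measures the complexity of $H$ on a single problem. This quantity never exceeds $|H|$, and it is logarithmic in $|H|$ for fixed $s$ and $\epsilon$. For classes of VC dimension $d$ and traces of length $T$ we obtain $O(\frac{sd}{\eta\epsilon^2}\log\frac{sT}{\epsilon})$, without assuming closure under intersection. We prove that both bounds are optimal up to constant factors. Finally, we give a combinatorial dimension whose finiteness characterizes learnability for arbitrary verifier classes.
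\end{abstract}

\section{Introduction}

A reasoner that receives feedback from a verifier can keep revising its argument until the verifier accepts. A useful verifier must therefore reject all faulty arguments for the problem at hand, including those unlike anything seen in training. Yet the most readily available training data, worked solutions, contain no faulty arguments at all.

Balcan, Blum, Li and Sharma~\cite{BBLS} formalize this task as $\gamma$-TVPAC learning. The learner sees random problems, each with one random correct trace. With probability $1-\delta$, its verifier must be sound and $\gamma$-complete on a $1-\epsilon$ fraction of problems. For $\gamma=1-\eta$, their Theorem~4.9 shows that the intersection of all consistent verifiers in a finite class $H$ succeeds with
\begin{equation}\label{eq:old}
O\left(\frac{1}{\eta\epsilon}\Big(|H|+\log\frac1\delta\Big)\right)
\end{equation}
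examples. They also construct classes that require $\Omega(|H|)$ examples, and they ask which assumptions circumvent this lower bound. The theory of one-sided learning sharpens $|H|$ in \eqref{eq:old} to $V_\infty$, the VC dimension of all finite intersections of verifiers~\cite{Dar,Han}. This is the best earlier bound we know. However, $V_\infty$ can be $|H|-1$, or infinite, even when each problem has only two candidate traces.

Intersecting all consistent verifiers gives soundness on every problem, whereas the model asks for soundness on most problems. We show that this difference changes both the sample complexity and the collection of learnable classes. On a single problem, only a limited number $s$ of verifiers can each reject a trace that all the others accept. We call $s$ the \emph{local star number}. It turns out that a suitable majority vote over intersections of only $O(s/\epsilon)$ verifiers is sound on most problems, and such small intersections generalize well.

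\subsection{Contributions}

Our results hold in the model of \cite{BBLS}, with no negative examples and no queries. Table~\ref{tab} summarizes them.

\begin{itemize}
\item For finite classes, we replace $|H|$ in \eqref{eq:old} by $\frac{s}{\epsilon}\ln(1+\frac{\epsilon|H|}{s})\le|H|$ (Theorem~\ref{thm:finite}). The parameter $s$ can be small even when problems have exponentially many correct traces (Example~\ref{ex:rules}).
\item More generally, we replace $V_\infty$ by the VC dimension of intersections of $O(s/\epsilon)$ verifiers (Theorem~\ref{thm:vc}). In particular, if the set of reasoning steps is finite, every class of finite VC dimension is learnable. In \cite{BBLS} this is shown for intersection-closed classes.
\item We prove worst-case lower bounds that match our bounds for finite classes and VC classes in all parameters simultaneously (Theorem~\ref{thm:lower}). Thus the factors $1/\epsilon^2$ and $\log T$ are both necessary.
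\item We define the \emph{conflict dimension} $\CD(H)$ and prove that a class is $\gamma$-TVPAC-learnable if and only if this dimension is finite (Theorem~\ref{thm:char}). It determines the sample complexity at fixed small error parameters up to a polynomial.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\toprule
Verifier class & Earlier bounds & This paper\\
\midrule
Finite & $O\big(\frac{|H|}{\eta\epsilon}\big)$ & $\Theta\big(\frac{s}{\eta\epsilon^2}\log(1+\frac{\epsilon|H|}{s})\big)$\\
$\VC(H)\le d$ & $O\big(\frac{d}{\eta\epsilon}\big)$ if intersection-closed & $\Theta\big(\frac{sd}{\eta\epsilon^2}\log\frac{sT}{\epsilon}\big)$ in general\\
Arbitrary & $O\big(\frac{V_\infty}{\eta\epsilon}\big)$ & $O\big(\frac{V_{O(s/\epsilon)}}{\eta\epsilon}\big)$; learnable iff $\CD(H)<\infty$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of $(1-\eta)$-TVPAC learning for small constant $\delta$. Here $s$ is the local star number and $V_t$ is the VC dimension of $t$-fold intersections. The $\Theta$ bounds refer to the worst class with the given parameters.}
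\label{tab}
\end{table}

\subsection{Related work}

{\it Chain-of-Thought verification and generation.} Balcan et al.~\cite{BBLS} obtain bounds logarithmic in $|H|$ when all correct traces of each training problem are revealed. Subsequent work~\cite{BBFLS} avoids the linear lower bound in an online model, in which an expert identifies the first faulty step and some soundness mistakes are allowed. For Chain-of-Thought generation, the dependence on the trace length can be removed entirely~\cite{HMM,Li}. Our lower bound shows that this is impossible for verification from one correct trace per problem.

{\it Learning from positive examples.} Learning without false positives is governed by the intersection closure of the class~\cite{Nat87,Kiv}. Hanneke~\cite{Han} relates the VC dimension of this closure to the $1$-centered star number, a variant of the star number of \cite{HY}. Our parameter $s$ is the $1$-centered star number computed one problem at a time. Intersections of a limited number of hypotheses are also used by Lee, Mehrotra and Zampetakis~\cite{LMZ}, for binary classification from positive examples under a smoothness assumption.

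{\it Multiple correct answers.} Cohen et al.~\cite{CMMS} learn set-valued functions from one positive item per input. Their precision loss charges for the fraction of wrong items, while in our setting one wrong item violates soundness. In \cite{JLBKMS,HMPSW} the goal is to output a single correct answer. With exactly one correct trace per problem, our task becomes multiclass learning, which is characterized by the DS dimension~\cite{DS,BCDMY,Pab}. The conflict dimension extends the DS dimension. Our proof of the characterization follows Brukhim et al.~\cite{BCDMY} in first constructing short menus and then applying Natarajan's lemma.

{\it Techniques.} Lemma~\ref{lem:exch} is a leave-one-out argument in the style of the sampling lemma of \cite{GW}. Combining such an argument with the minimax theorem follows the construction of stable lotteries in committee selection~\cite{CJMW}. Lemma~\ref{lem:prior} adapts the passage from i.i.d.\ to transductive learning and the compactness argument of Asilis et al.~\cite{ADDSTa,ADDSTb}, together with the martingale argument of Aden-Ali et al.~\cite{ACSZ}. We give its proof in full because our loss cannot be observed by the learner.

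\section{Setup and Definitions}

Let $X$ be a set of problems and $\Sigma$ a set of reasoning steps. We take both to be countable, as they are for natural language, to avoid questions of measurability. A \emph{verifier} is a map $h:X\times\Sigma^*\to\{\mathrm{YES},\mathrm{NO}\}$, and $H$ is a nonempty class of verifiers. For a fixed length $T$, let $C_h(x)\subseteq\Sigma^T$ be the set of traces $\tau$ such that $h$ answers YES on $x$ and every nonempty prefix of $\tau$.

The correct traces for $x$ are those in $C_{h^*}(x)$, for an unknown target $h^*\in H$. An \emph{example} is a pair $z=(x,\tau)$. A \emph{source} for $h^*$ is a distribution $P$ on examples with $\tau\in C_{h^*}(x)$ almost surely. We write $D$ for its marginal on problems and $\tilde D_{\mid x}$ for its conditional distribution on traces.

Our learners output \emph{acceptance maps} $A:X\to2^{\Sigma^T}$. Such a map represents the verifier that answers YES exactly on the prefixes of members of $A(x)$.

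\begin{definition}[$\gamma$-TVPAC learning \cite{BBLS}]
A problem $x$ is \emph{good} for $A$ if $A(x)\subseteq C_{h^*}(x)$ (soundness) and $\tilde D_{\mid x}(A(x))\ge\gamma$ ($\gamma$-completeness). Otherwise it is \emph{bad}. A learner $\gamma$-TVPAC-learns $H$ with $m=m(\epsilon,\delta)$ examples if the following holds for every $h^*\in H$ and every source $P$ for $h^*$. Given $S\sim P^m$, with probability at least $1-\delta$ it outputs a map whose bad problems have $D$-mass at most $\epsilon$.
\end{definition}

\noindent Throughout, $\gamma=1-\eta$, with $\eta,\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. We use two complexity measures.

\begin{definition}[Local star number]
A \emph{star} of size $k$ at a problem $x$ consists of traces $\tau_1,\dots,\tau_k$ and verifiers $h_1,\dots,h_k\in H$ such that $\tau_i\in C_{h_j}(x)$ if and only if $i\ne j$. The \emph{local star number} $s(H)$ is the supremum of the sizes of stars over all $x$. We set $s(H)=1$ if there is no nonempty star.
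\end{definition}

\begin{definition}[Intersection dimensions]
Let $\cW_t(H)$ be the family of maps $x\mapsto C_{h_1}(x)\cap\dots\cap C_{h_t}(x)$ with $h_1,\dots,h_t\in H$, repetitions allowed. Let $V_t(H)$ be the VC dimension of the sets $\{(x,\tau):\tau\in A(x)\}$, $A\in\cW_t(H)$, and let $V_\infty(H)=\sup_tV_t(H)$.
\end{definition}

\begin{remark}\label{rem:s}
The traces of a star are distinct, and so are its verifiers. Hence $s(H)\le\min\{|H|,|\Sigma|^T\}$. If every $C_h(x)$ has at most $k$ elements, then $s(H)\le k+1$. The classes in the lower bounds of \cite{BBLS} have $s(H)=|H|$.
\end{remark}

\noindent We combine soundness and completeness in one loss with values in $[0,1]$:
\[
\ell_{h^*}(A;x,\tau)=\max\big\{\I[\tau\notin A(x)],\ \eta\,\I[A(x)\not\subseteq C_{h^*}(x)]\big\},
\qquad \cR(A)=\E_{z\sim P}\,\ell_{h^*}(A;z).
\]
The conditional expected loss on a bad problem is at least $\eta$. It therefore suffices to achieve risk $\cR(A)\le\eta\epsilon$.

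For a finitely supported distribution $\mu$ on acceptance maps, let $\Maj(\mu)(x)=\{\tau:\Pr_{A\sim\mu}[\tau\in A(x)]>1/2\}$. If the majority rejects $\tau$, then so does $A$ with probability at least $1/2$. If the majority accepts a faulty trace for $x$, then $A$ is unsound on $x$ with probability more than $1/2$. Hence, for all $h^*$ and $z$,
\begin{equation}\label{eq:maj}
\ell_{h^*}(\Maj(\mu);z)\le2\,\E_{A\sim\mu}\,\ell_{h^*}(A;z).
\end{equation}

\section{Trustable Verification with Bounded Local Star Number}

All our soundness guarantees come from the following observation.

\begin{lemma}\label{lem:exch}
Let $h_0,\dots,h_t$ be i.i.d.\ from a finitely supported distribution on $H$. For every $x$,
\[
\Pr\big[C_{h_1}(x)\cap\dots\cap C_{h_t}(x)\not\subseteq C_{h_0}(x)\big]\le\frac{s(H)}{t+1}.
\]
\end{lemma}
\begin{proof}
Call $i\in\{0,\dots,t\}$ essential if some trace $\tau_i$ lies outside $C_{h_i}(x)$ and inside $C_{h_j}(x)$ for all $j\neq i$. The essential indices form a star at $x$, so there are at most $s(H)$ of them. By symmetry, index $0$ is essential with probability at most $s(H)/(t+1)$.
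\end{proof}

\subsection{Sample complexity for finite classes}

The learner cannot tell whether a map is sound on a training problem. Algorithm~\ref{alg} therefore guards against all consistent targets at once, by solving a linear program.

\begin{algorithm}[t]
\caption{Majority of Small Intersections}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sample $S$ of correct problem-trace pairs, finite class $H$, integer $t$.
\STATE $H_S\gets\{h\in H:\tau\in C_h(x)\text{ for all }(x,\tau)\in S\}$.
\STATE For $A\in\cW_t(H_S)$ and $h\in H_S$, let $u(A,h)$ be the fraction of $(x,\tau)\in S$ with $A(x)\not\subseteq C_h(x)$.
\STATE Find a distribution $\mu$ on $\cW_t(H_S)$ minimizing $\max_{h\in H_S}\E_{A\sim\mu}\,u(A,h)$.
\STATE {\bf return} $\Maj(\mu)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
Let $H$ be finite with $s(H)\le s$. Algorithm~\ref{alg} with $t=\lceil8s/\epsilon\rceil$ $(1-\eta)$-TVPAC-learns $H$ with sample complexity
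\[
O\left(\frac1{\eta\epsilon}\left(\frac s\epsilon\log\Big(1+\frac{\epsilon|H|}{s}\Big)+\log\frac1\delta\right)\right).
\]
\end{theorem}
\begin{proof}
{\it Empirical risk.} Let $\pi$ be any distribution on $H_S$. Let $A$ be the intersection of $t$ independent draws from $\pi$, and let $h\sim\pi$ be independent of them. Lemma~\ref{lem:exch} gives $\E\,u(A,h)\le s/(t+1)$. By the minimax theorem, the optimum in line~3 is at most $s/(t+1)\le\epsilon/8$.

Every $A\in\cW_t(H_S)$ accepts all of $S$, so its empirical risk is $\hat\cR(A)=\eta\,u(A,h^*)$. Since $h^*\in H_S$, we get $\E_{A\sim\mu}\hat\cR(A)\le\eta\epsilon/8$.

{\it Generalization.} Let $m=|S|$. Since $e^{-\lambda}\le1-\lambda/2$ on $[0,1]$, every fixed $A$ satisfies $\E\exp(m\cR(A)/2-m\hat\cR(A))\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\cR(A)\le2\hat\cR(A)+\frac2m\ln\frac{|\cW_t(H)|}{\delta}\qquad\text{for all }A\in\cW_t(H).
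\]
On this event, \eqref{eq:maj} gives $\cR(\Maj(\mu))\le\frac{\eta\epsilon}2+\frac4m\ln\frac{|\cW_t(H)|}\delta$. This is at most $\eta\epsilon$ once $m\ge\frac8{\eta\epsilon}\ln\frac{|\cW_t(H)|}\delta$.

{\it Counting.} We have $|\cW_t(H)|\le2^{|H|}$ if $|H|\le t$, and $|\cW_t(H)|\le(e|H|/t)^t$ otherwise. In both cases $\ln|\cW_t(H)|\le3t\ln(1+|H|/t)$. The bound follows because $s/\epsilon\le t\le9s/\epsilon$.
\end{proof}

\begin{remark}
The learner behind \eqref{eq:old} has a property beyond what the model requires: it is sound on every problem. Our learners do not have this property, and Example~\ref{ex:types} shows that no learner with it can achieve our bounds.
\end{remark}

\subsection{Sample complexity for infinite classes}

Soundness on a problem is a statement about all its traces, so applying Sauer's lemma to it would introduce a factor $\log|\Sigma|^T$. We avoid this by first designing a learner for a known prior, and then removing the prior.

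An \emph{admissible prior} is a finitely supported distribution on pairs $(h^*,P)$, where $h^*\in H$, each $P$ is a finitely supported source for $h^*$, and all the sources have the same marginal $D$.

\begin{lemma}\label{lem:prior}
Let $\alpha=\eta\epsilon/100$. Suppose that for every admissible prior there is a randomized learner, which may depend on the prior, that uses $m$ examples and has expected risk at most $\alpha$ when $(h^*,P)$ is drawn from the prior. Then $H$ is $(1-\eta)$-TVPAC-learnable with $O(m+\frac1{\eta\epsilon}\log\frac1\delta)$ examples.
\end{lemma}
\begin{proof}
{\it Overview.} We construct a rule $Q$ that sends multisets of examples to acceptance maps and has the following property. For every $j>m$, every $h\in H$, and every multiset $Z=\{z_1,\dots,z_j\}$ of examples accepted by $h$,
\begin{equation}\label{eq:loo}
\frac1j\sum_{i=1}^j\ell_h(Q(Z_{-i});z_i)\le2e\alpha,
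\end{equation}
where $Z_{-i}$ omits the $i$th entry. We then take a majority vote of $Q$ over prefixes of the sample.

{\it Finitely many constraints.} Fix a multiset $\mathbf x$ of $j$ problems. Consider finitely many pairs $(h,Z)$ as above whose problems are $\mathbf x$, and let $P_Z$ be uniform on the entries of $Z$. Every distribution on the pairs $(h,P_Z)$ is an admissible prior. Deterministic learners produce only finitely many vectors of expected risks on these pairs. By the minimax theorem, a single finite mixture $\mathcal L$ of deterministic learners has expected risk at most $\alpha$ on each pair.

Let $Q(Z')$ be the majority of the output of $\mathcal L$ on $m$ independent uniform draws from $Z'$. A sample of $m$ draws from $Z$ avoids entry $i$ with probability $(1-1/j)^m\ge1/e$, and conditioned on this it is a sample from $Z_{-i}$. Together with \eqref{eq:maj}, this proves \eqref{eq:loo} for the chosen pairs.

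{\it All constraints.} The constraints for $\mathbf x$ involve only the bits $\I[\tau\in Q(Z')(x)]$ for which the problems of $Z'$, together with $x$, form $\mathbf x$. These bits range over a compact product of copies of $\{0,1\}$. The conditions $\tau\notin Q(Z')(x)$ and $Q(Z')(x)\not\subseteq C_h(x)$ define open sets, so the loss is lower semicontinuous and each constraint \eqref{eq:loo} defines a closed set. Any finitely many of these sets have a common point, hence all of them do. Different multisets $\mathbf x$ involve disjoint sets of bits, so the solutions combine into one rule $Q$.

{\it High probability.} Fix any $h^*$ and any source $P$ for it. Let $n\ge m$ and draw $z_1,\dots,z_{2n}$ from $P$. For $n<j\le2n$, put $A_j=Q(\{z_1,\dots,z_{j-1}\})$ and $\lambda_j=\ell_{h^*}(A_j;z_j)$.

Let $\mathcal F_j$ be generated by the multiset $\{z_1,\dots,z_j\}$ and by $z_{j+1},\dots,z_{2n}$. It determines $\lambda_{j+1},\dots,\lambda_{2n}$. Exchangeability and \eqref{eq:loo} give $\E[\lambda_j\mid\mathcal F_j]\le2e\alpha$. Using $e^\lambda\le1+2\lambda$ on $[0,1]$ and conditioning on $\mathcal F_{n+1},\mathcal F_{n+2},\dots$ in turn, we obtain
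\[
\E\exp\Big(\sum_j\lambda_j\Big)\le\exp(4e\alpha n).
\]
In the forward direction, $\E[\lambda_j\mid z_1,\dots,z_{j-1}]=\cR(A_j)$. Using $e^{-\lambda}\le1-\lambda/2$, we obtain
\[
\E\exp\Big(\sum_j\big(\cR(A_j)/2-\lambda_j\big)\Big)\le1.
\]
By Markov's inequality applied to both, $\sum_j\cR(A_j)\le8e\alpha n+4\ln(2/\delta)$ with probability at least $1-\delta$. By \eqref{eq:maj}, the majority of $A_{n+1},\dots,A_{2n}$ then has risk at most $16e\alpha+8\ln(2/\delta)/n$. This is at most $\eta\epsilon$ when $n\ge16\ln(2/\delta)/(\eta\epsilon)$.
\end{proof}

\noindent We also use the Majority-of-Three theorem of Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy~\cite{AHLZ}. Fix a binary class of VC dimension $V$, a target in the class, a distribution, and any deterministic rule that returns a member of the class consistent with its sample. Then the majority of the rule's outputs on three independent samples of size $n$ has expected error $O(V/n)$, with a universal constant.

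\begin{theorem}\label{thm:vc}
Let $s(H)\le s<\infty$ and $t=\lceil300s/\epsilon\rceil$. The sample complexity of $(1-\eta)$-TVPAC learning $H$ is
\[
O\left(\frac1{\eta\epsilon}\Big(V_t(H)+\log\frac1\delta\Big)\right).
\]
In particular, if $\VC(H)\le d$ with $d\ge1$, it is $O\big(\frac1{\eta\epsilon}\big(\frac{sd}\epsilon\log\frac{2sT}\epsilon+\log\frac1\delta\big)\big)$.
\end{theorem}
\begin{proof}
Fix an admissible prior. For every sample $S$ of size $n$ that has positive probability, draw in advance $t$ independent verifiers from the posterior distribution of $h^*$ given $S$. Let $A_S\in\cW_t(H)$ be their intersection. The table $(A_S)_S$ is drawn independently of the actual target and data. Given three samples $S_1,S_2,S_3$ of size $n$, output the majority $A$ of $A_{S_1},A_{S_2},A_{S_3}$.

{\it Soundness.} Conditioned on $S_i$, the target and the $t$ verifiers defining $A_{S_i}$ are i.i.d. A test problem $x\sim D$ is independent of all of them, because $D$ is the same for every source. By Lemma~\ref{lem:exch}, $A_{S_i}$ is unsound on $x$ with probability at most $s/(t+1)$. If $A$ is unsound on $x$, then so are at least two of the three maps. This has probability at most $\frac32\cdot\frac s{t+1}\le\epsilon/200$.

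{\it Completeness.} Condition on the table and on $(h^*,P)$. Every verifier in the support of a posterior accepts the corresponding sample. Thus $S\mapsto A_S$ is a deterministic consistent rule for the binary class $\cW_t(H)$, which contains the target $C_{h^*}$. By the Majority-of-Three theorem, $A$ rejects a fresh example with probability $O(V_t(H)/n)$.

The expected risk is therefore at most $\eta\epsilon/200+O(V_t(H)/n)$. This is at most $\eta\epsilon/100$ for some $n=O((V_t(H)+1)/(\eta\epsilon))$, and Lemma~\ref{lem:prior} gives the first bound.

{\it VC classes.} A set of $V\ge d$ examples has at most $VT$ prefixes. If $\cW_t(H)$ shatters it, Sauer's lemma gives $2^V\le(eVT/d)^{dt}$. Hence $V_t(H)=O(dt\log(2tT))$.
\end{proof}

\subsection{Lower bounds}

Our lower bounds come from one construction. Let $\Omega$ be a finite set of \emph{types}, and let $\cB$ be a family of subsets of $\Omega$ with $\emptyset\in\cB$. Fix $b\ge1$ and distinct traces $\sigma_0,\dots,\sigma_b$. The problems are the tuples $x=(\omega_1,\dots,\omega_b,j)\in\Omega^b\times\mathbb N$. A \emph{$(\cB,b)$-class} is a class $\{h_B:B\in\cB\}$ with
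\[
C_{h_B}(x)=\{\sigma_0\}\cup\{\sigma_a:a\in[b],\ \omega_a\notin B\}.
\]
Its local star number is at most $b$, since a star of size at least two can use only $\sigma_1,\dots,\sigma_b$.

\begin{lemma}\label{lem:lower}
Suppose every subset of $\Omega$ is a union of $q$ members of $\cB$, where $16b\le q\le\min\{|\Omega|,\,b/(32\epsilon)\}$. If $\eta\le1/2$ and $\delta\le1/64$, then any $(1-\eta)$-TVPAC learner for a $(\cB,b)$-class, even a randomized one, needs at least
\[
\max\left\{\frac{|\Omega|}{128\eta\epsilon},\ \frac{\ln(1/(2\delta))}{8\eta\epsilon}\right\}
\]
examples.
\end{lemma}
\begin{proof}
Suppose $m$ examples suffice. Put $K=|\Omega|$ and $p=32\epsilon\le1/16$.

{\it A random instance.} Let $D$ be uniform on $X_0=\Omega^b\times[M]$, where $M$ will be large. Choose $U\subseteq\Omega$ uniformly at random. Independently give each $x\in X_0$ a mark, which is $0$ with probability $1-p$ and otherwise uniform in $[b]$. If $x$ has mark $a\ne0$ and $\omega_a\in U$, the source shows $\sigma_a$ with probability $2\eta$. In all other cases it shows $\sigma_0$.

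Write $\Omega\setminus U$ as a union of $q$ members of $\cB$ and remove overlaps. Cut each piece into parts of size $\lceil K/q\rceil$ and at most one smaller part. This partitions $\Omega\setminus U$ into $2q$ possibly empty parts $W_i$, with $|W_i|\le2K/q$ and $W_i\subseteq B_i\subseteq\Omega\setminus U$ for some $B_i\in\cB$. The target is $h_{B_J}$ for an independent uniform $J\in[2q]$. The source is valid for this target, and $J$ is independent of $U$ and the learner's output $A$.

For a fresh $x\sim D$ and an independent uniform $a\in[b]$, define
\[
\rho=\Pr[\omega_a\in U,\ \sigma_a\notin A(x)],\qquad
\kappa=\Pr[\omega_a\notin U,\ \sigma_a\in A(x)].
\]
Let $\hat\rho$ and $\hat\kappa$ be the same probabilities conditioned on $U$ and $A$.

{\it Completeness forces $\rho\le1/16$.} Condition on $U$, the sample, the marks of the sampled problems, and $A$. The other marks remain independent, with their original law. An unsampled problem is bad if its mark $a$ is nonzero, $\omega_a\in U$, and $\sigma_a\notin A(x)$. The mass of such problems has mean at least $p\hat\rho-m/|X_0|$ and variance at most $1/|X_0|$.

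If $\hat\rho>5/128$, then $p\hat\rho>5\epsilon/4$. For $M$ large enough in terms of $m$ and $\epsilon$, Chebyshev's inequality then shows that the learner fails with conditional probability at least $2/3$. Hence $\Pr[\hat\rho>5/128]\le3\delta/2\le3/128$, and $\rho\le1/16$.

{\it Soundness forces $\kappa\le3/16$.} Let $\xi_i$ be the mass of problems for which some $a\in[b]$ has $\omega_a\in W_i$ and $\sigma_a\in A(x)$. A union bound gives $\xi_i\le2b/q$. The coordinates of $x$ are independent, so Bonferroni's inequality gives
\[
\sum_i\xi_i\ \ge\ b\hat\kappa-\binom b2\sum_i\Big(\frac{|W_i|}K\Big)^2\ \ge\ b\hat\kappa-\frac{b^2}q.
\]
Whenever the learner succeeds, $\xi_J\le\epsilon$. Therefore
\[
\frac{b\kappa-b^2/q}{2q}\le\E\,\xi_J\le\epsilon+\frac{2b\delta}q,
\qquad\text{so}\qquad
\kappa\le\frac bq+\frac{2q\epsilon}b+4\delta\le\frac3{16}.
\]

{\it A small sample cannot achieve both.} Fix the test pair $(x,a)$ and let $\omega=\omega_a$. Couple two runs that differ only in whether $\omega\in U$. A training example differs between them only if its problem has a nonzero mark pointing to a coordinate equal to $\omega$, and the event of probability $2\eta$ occurs. So the samples differ with probability at most $2\eta pm/K$. It follows that $\rho+\kappa\ge\frac12(1-2\eta pm/K)$. Since $\rho+\kappa\le1/4$, we get $m\ge K/(4\eta p)=K/(128\eta\epsilon)$.

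{\it Dependence on $\delta$.} Take a nonempty $B\in\cB$. Give mass $2\epsilon$ to a problem $x$ with $\omega_1\in B$, and the remaining mass to another problem. In one instance the target is $h_B$ and the source always shows $\sigma_0$. In a second instance the target is $h_\emptyset$, and the source differs only in showing $\sigma_1$ on $x$ with probability $2\eta$. No output succeeds in both instances, and the two samples can be coupled to agree with probability $(1-4\eta\epsilon)^m$. Thus $2\delta\ge(1-4\eta\epsilon)^m\ge e^{-8\eta\epsilon m}$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for all integers $s\ge1$ and all $\epsilon\le2^{-10}$, $\eta\le1/2$ and $\delta\le1/64$.
\begin{itemize}
\item[(a)] If $N\ge32$ and $|\Sigma|^T>s$, then some class with $|H|\le N$ and $s(H)\le s$ has $(1-\eta)$-TVPAC sample complexity at least
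$\frac c{\eta\epsilon}\big(\frac s\epsilon\log(1+\frac{\epsilon N}s)+\log\frac1\delta\big)$.
\item[(b)] If $d\ge5$ and $|\Sigma|>s$, then some class with $\VC(H)\le d$ and $s(H)\le s$ has $(1-\eta)$-TVPAC sample complexity at least
$\frac c{\eta\epsilon}\big(\frac{sd}\epsilon\log\frac{sT}\epsilon+\log\frac1\delta\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
For an integer $q$ with $16\le q\le s/(32\epsilon)$, put $b=\min\{s,\lfloor q/16\rfloor\}$. Then $16b\le q\le b/(32\epsilon)$, since either $b=s$ or $q\le32b$. By Lemma~\ref{lem:lower}, it remains to choose $q$, $\Omega$ and $\cB$ with $|\Omega|$ large.

{\it Finite classes.} Take $q=\min\{\lfloor N/2\rfloor,\lfloor s/(32\epsilon)\rfloor\}$ and $k=\lfloor\log_2(N/q)\rfloor\ge1$. Let $\Omega=[q]\times[k]$, and let $\cB$ consist of all sets contained in a single block $\{j\}\times[k]$. Then $|\cB|\le q2^k\le N$, and every subset of $\Omega$ is a union of $q$ members.

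If $q=\lfloor N/2\rfloor$, then $|\Omega|\ge N/3\ge\frac s{3\epsilon}\ln(1+\epsilon N/s)$. Otherwise $q\ge s/(64\epsilon)$ and $k\ge\frac13\log_2(1+N/q)\ge\frac13\log_2(1+\epsilon N/s)$. This proves (a).

For (b), take $q=\lfloor s/(32\epsilon)\rfloor\ge32$, so that $s/\epsilon\le64q\le q^3$. We give two constructions, with $|\Omega|$ of order at least $dq\log q$ and $dq\log T$ respectively. The larger of the two proves (b).

{\it The factor $\log q$.} Csik\'os, Mustafa and Kupavskii~\cite{CMK} prove that, for $r\ge4$, unions of $q$ halfspaces in $\mathbb R^r$ have VC dimension at least a universal constant times $rq\log q$. Take $r=d-1$ and let $\Omega$ be a largest shattered set. Then $|\Omega|\ge q$, since $q$ points in convex position are shattered. Let $\cB$ consist of the intersections of halfspaces with $\Omega$, so that $\cB$ has VC dimension at most $d$. Let $h_B$ answer according to $C_{h_B}$ on inputs of length $T$, and YES on all other inputs. On each input, the answer is either independent of $B$ or tests whether one fixed type lies in $B$. Hence $\VC(H)\le d$.

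{\it The factor $\log T$.} Assume $T\ge2$ and let $k=\lfloor\log_2T\rfloor$. We use an encoding similar to one from multi-instance learning~\cite{ST}. Let $\Omega=[q]\times[d]\times[k]$. For $j\in[q]$ and $u_1,\dots,u_d\subseteq[k]$, put the set $B=\{(j,r,i):r\in[d],\ i\in u_r\}$ in $\cB$, and fix one such description for each $B$. Every subset of $\Omega$ is a union of $q$ members.

Identify $0,\dots,b$ with elements of $\Sigma$ and let $\sigma_a=(a,\dots,a)$. Index the first $2^k$ steps by the subsets $u\subseteq[k]$. When $\omega_a=(j',r,i)$, let $h_B$ reject the prefix of $\sigma_a$ ending at step $u$ exactly when $i\in u$ and $(j,u_r)=(j',u)$. It accepts all other prefixes of $\sigma_0,\dots,\sigma_b$ and rejects all remaining inputs. This is a $(\cB,b)$-class.

Every input on which the class is not constant is rejected exactly when one condition ``$(j,u_r)=(j',u)$'' holds. These conditions are indexed by the triples $(j',r,u)$, and each verifier satisfies exactly $d$ of them. The inputs in a shattered set have distinct conditions, all satisfied by one verifier. Hence $\VC(H)\le d$.
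\end{proof}

\section{Trustable Verification for Arbitrary Classes}

Finite VC dimension is not necessary for learnability, since the model contains multiclass learning with infinitely many labels~\cite{DS}. We now identify the exact obstruction.

\begin{definition}[Conflict dimension]
Fix problems $x_1,\dots,x_k$, not necessarily distinct. A \emph{world} is a tuple $(h;\tau_1,\dots,\tau_k)$ with $h\in H$ and $\tau_i\in C_h(x_i)$ for all $i$. Two worlds $(h;\tau_1,\dots,\tau_k)$ and $(h';\tau'_1,\dots,\tau'_k)$ \emph{conflict at $i$} if $\tau_j=\tau_j'$ for all $j\ne i$, and
\[
\tau_i\notin C_{h'}(x_i)\quad\text{or}\quad\tau_i'\notin C_h(x_i).
\]
A \emph{conflict cube} of dimension $k$ is a finite nonempty multiset of worlds that, for every $i\in[k]$, can be partitioned into pairs that conflict at $i$. The \emph{conflict dimension} $\CD(H)$ is the supremum of the dimensions of conflict cubes, over all choices of problems.
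\end{definition}

\begin{remark}\label{rem:cd}
We have $s(H)\le\CD(H)+1$. Given a star at $x$ indexed by $0,\dots,k$, take all $x_i=x$ and form the world $(h_{\pi(0)};\tau_{\pi(1)},\dots,\tau_{\pi(k)})$ for each permutation $\pi$. Exchanging $\pi(0)$ and $\pi(i)$ pairs these worlds into conflicts at $i$.

If every $C_h(x)$ is a singleton, then $\CD(H)$ is the DS dimension. Recall that the latter is defined by pseudo-cubes, which are finite nonempty sets of labelings in which each labeling has, for each $i$, a neighbor differing from it exactly at $i$. A conflict cube is then a pseudo-cube. Conversely, take two copies of each labeling in a pseudo-cube. Within each group of labelings that agree outside coordinate $i$, pair the second copy of each labeling with the first copy of the next, in cyclic order.
\end{remark}

\begin{theorem}\label{thm:char}
For every $\gamma\in(0,1)$, a class $H$ is $\gamma$-TVPAC-learnable if and only if $\CD(H)<\infty$. With $k=\CD(H)+1$ and $s=s(H)\le k$, the sample complexity of $(1-\eta)$-TVPAC learning is
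\[
O\left(\frac1{\eta\epsilon}\Big(\frac{sk^2}\epsilon\log^3\frac{2k}{\eta\epsilon}+\log\frac1\delta\Big)\right),
\]
and it is at least $\CD(H)/2$ whenever $\epsilon+\eta+\delta\le1/4$.
\end{theorem}

\noindent The upper bound needs two lemmas. The first turns the absence of conflict cubes into a weak ability to guess correct traces.

\begin{lemma}\label{lem:guess}
Let $k>\CD(H)$, and let $H_0\subseteq H$ and $Y_0\subseteq\Sigma^T$ be finite. There are maps $G_1,\dots,G_k$, each sending a sequence of $k-1$ examples and a problem to a trace, with the following property. For every $h\in H_0$ and all examples $z_i=(x_i,\tau_i)$, $i\in[k]$, with $\tau_i\in C_h(x_i)\cap Y_0$, some $i$ satisfies $G_i(z_{-i},x_i)\in C_h(x_i)$.
\end{lemma}
\begin{proof}
Fix $x_1,\dots,x_k$, and consider the finitely many worlds with verifier in $H_0$ and traces in $Y_0$. We claim that there are real numbers $\phi_i(v)$ with
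\[
\phi_i(u)+\phi_i(v)\le0\ \text{ whenever $u,v$ conflict at $i$},
\qquad
\sum_{i=1}^k\phi_i(v)\ge1\ \text{ for every world }v.
\]
Suppose not. Farkas' lemma gives nonnegative rational weights $w(v)$, not all zero, and nonnegative rational weights $w_i(\{u,v\})$ on the pairs conflicting at $i$, such that $\sum_uw_i(\{u,v\})=w(v)$ for all $i$ and $v$. Scale the weights to integers and take $w(v)$ copies of each $v$. For each $i$, the weights $w_i$ partition these copies into pairs conflicting at $i$. This is a conflict cube of dimension $k$, a contradiction.

The input of $G_i$ specifies all the problems and all traces except the $i$th. If some world $u$ agrees with these traces and has $\phi_i(u)>0$, let $G_i$ return the $i$th trace of one such world. Otherwise let it return any trace.

The true world $v=(h;\tau_1,\dots,\tau_k)$ has $\phi_i(v)>0$ for some $i$. For this $i$, the map $G_i$ does select a world $u$, and $\phi_i(u)+\phi_i(v)>0$. So $u$ and $v$ do not conflict at $i$, and the $i$th trace of $u$ lies in $C_h(x_i)$.
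\end{proof}

\noindent The second lemma shows that a verifier drawn from the posterior accepts most correct traces.

\begin{lemma}\label{lem:post}
Let $k=\CD(H)+1<\infty$ and $n\ge3$. Draw $(h^*,P)$ from an admissible prior, draw $2n$ examples from $P$, and draw $h'$ from the posterior of $h^*$ given these examples. For a fresh $(x,\tau)\sim P$,
\[
\Pr[\tau\notin C_{h'}(x)]=O\Big(\frac{k^2\log^3n}n\Big).
\]
\end{lemma}
\begin{proof}
Put $L=\lceil k\ln n\rceil$ and $r=\lceil5(kL+1)\ln n\rceil$. We may assume $kL\le n/2$, since otherwise the bound is trivial. Split the training sample into halves $S_1,S_2$, and let $S_3$ consist of $n$ fresh examples. Apply Lemma~\ref{lem:guess} to the sets $H_0$ and $Y_0$ of verifiers and traces that occur in the prior.

{\it Menus.} A \emph{guesser} is specified by $i\in[k]$ and a sequence of $k-1$ indices into $S_1$. It maps $x$ to the value of $G_i$ on the indexed examples and $x$. A \emph{menu} $M$ is a sequence of $L$ guessers, and $M(x)$ is the set of their guesses. There are at most $(kn^{k-1})^L\le n^{kL}$ specifications of menus. We say that $M$ \emph{misses} $h$ at $x$ if $M(x)\cap C_h(x)=\emptyset$.

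Some menu misses $h^*$ at no problem of $S_1$. To see this, draw $k$ indices independently and uniformly from any nonempty $I\subseteq[n]$. By Lemma~\ref{lem:guess}, some position $i$ yields a correct guess with probability at least $1/k$. Fixing the other $k-1$ indices suitably gives a guesser that is correct on at least a $1/k$ fraction of $I$. Start with $I=[n]$, remove the indices on which this guesser is correct, and repeat. After $L$ rounds at most $n(1-1/k)^L<1$ indices remain.

{\it A subclass that usually contains $h'$.} Let $H_1$ be the set of $h\in H_0$ for which some menu misses $h$ at no more than $r$ of the $2n$ positions of $S_2,S_3$.

Fix a menu specification, and condition on $(h^*,P)$ and on the at most $kL$ examples it uses. The other examples of $S_1$, at least $n/2$ in number, and the examples of $S_2,S_3$ are i.i.d. By exchangeability, the probability that the menu has no miss of $h^*$ among the former and more than $r$ among the latter is at most $(4/5)^r$. A union bound gives
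\[
\Pr[h^*\notin H_1]\le n^{kL}(4/5)^r\le1/n.
\]
All sources in the prior have the same marginal, so the problems of $S_3$ are independent of $(h^*,h',S_1,S_2)$. Thus $h'$ and $h^*$ have the same conditional law given $S_1,S_2$ and these problems. This information determines $H_1$, so $\Pr[h'\notin H_1]\le1/n$ as well.

{\it Counting patterns.} Write the examples of $S_2,S_3$ as $(x_i,\tau_i)$, $i\in[2n]$. We count the patterns $(\I[\tau_i\in C_h(x_i)])_{i\in[2n]}$ for $h\in H_1$. First fix a menu $M$, the set of at most $r$ positions at which it misses $h$, and the pattern on those positions. There are at most $n^{kL}(4n+1)^r$ choices. At every other position, the pattern is determined by the \emph{nonempty} set
\[
f_h(i)=C_h(x_i)\cap\big(M(x_i)\cup\{\tau_i\}\big),
\]
which takes at most $2^{L+1}$ values.

The resulting family of functions $f_h$ has Natarajan dimension less than $k$. Otherwise there are a set $I$ of $k$ positions, distinct nonempty sets $F_i^0,F_i^1$ for $i\in I$, and verifiers $h_u$ for $u\in\{0,1\}^I$, with $f_{h_u}(i)=F_i^{u_i}$ for all $i\in I$. Name the sets so that $F_i^1\not\subseteq F_i^0$, and choose $\sigma_i^1\in F_i^1\setminus F_i^0$ and $\sigma_i^0\in F_i^0$. If $u_i=0$, then $\sigma_i^1\notin C_{h_u}(x_i)$. Hence the worlds $(h_u;(\sigma_i^{u_i})_{i\in I})$, paired by flipping $u_i$, form a conflict cube of dimension $k$. This is impossible.

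Natarajan's lemma~\cite{Nat89} states that a family of functions on $p\ge1$ points, with $q$ labels and Natarajan dimension at most $k$, has at most $(pq^2)^k$ members. The number of patterns is therefore at most
\[
\Gamma=n^{kL}(4n+1)^r\big(2n\cdot4^{L+1}\big)^k,\qquad\text{and}\qquad\log\Gamma=O(k^2\log^3n).
\]

{\it Symmetrization.} Condition on $(h^*,P)$, on $S_1$, and on the multiset of examples in $S_2,S_3$. This fixes $H_1$, and the split into $S_2$ and $S_3$ is uniform. A pattern with $j$ rejections has all of them in $S_3$ with probability at most $2^{-j}$. So, except with probability $1/n$, every $h\in H_1$ that accepts all of $S_2$ rejects at most $\log_2(n\Gamma)$ examples of $S_3$.

The verifier $h'$ accepts all of $S_2$. The expected fraction of $S_3$ that it rejects is thus at most $(2+\log_2(n\Gamma))/n$. This expected fraction is the probability in the statement.
\end{proof}

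\begin{proof}[Proof of Theorem~\ref{thm:char}]
{\it Upper bound.} Given an admissible prior and $2n$ examples, output the intersection of $t=\lceil200s/\epsilon\rceil$ independent draws from the posterior. As in Theorem~\ref{thm:vc}, it is unsound on a fresh problem with probability at most $s/(t+1)\le\epsilon/200$. By Lemma~\ref{lem:post} and a union bound, it rejects a fresh example with probability $O(tk^2\log^3(n)/n)$. The expected risk is at most $\eta\epsilon/100$ for some $n=O(\frac{sk^2}{\eta\epsilon^2}\log^3\frac{2k}{\eta\epsilon})$, where we used $s\le k$. Now apply Lemma~\ref{lem:prior}.

{\it Lower bound.} Say that $A$ \emph{errs} on $(x,\tau)$ unless $\tau\in A(x)\subseteq C_{h^*}(x)$. Take a conflict cube of dimension $j\ge1$ and choose a uniform world from it. Use its verifier as the target, and the uniform distribution on its $j$ examples as the source. Generate $m$ training examples and a test example by drawing indices from $[j]$.

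With probability at least $1-m/j$, the test index $i$ is not a training index. In that case, two worlds paired at $i$ give the same sample and the same test problem. Because they conflict, any output errs in at least one of them. So every learner errs with probability at least $\frac12(1-m/j)$ for some target and source. Consequently,
\begin{equation}\label{eq:nfl}
\text{error probability at most $1/4$ for all targets and sources requires }m\ge\CD(H)/2.
\end{equation}
A $(1-\eta)$-TVPAC learner errs with probability at most $\epsilon+\eta+\delta$, which proves the stated lower bound.

{\it Necessity for every $\gamma$.} Suppose $H$ is $\gamma$-TVPAC-learnable. Let $R=\lceil6/\gamma\rceil$, and let $m$ be the sample size for $\epsilon=\delta=\gamma/(64R)$. Start with the map $A$ that accepts nothing, and repeat the following at most $R$ times.

Draw a fresh batch of $n$ examples, and stop if $A$ rejects fewer than $m$ of them. Otherwise, the first $m$ rejected examples are i.i.d.\ from $P'$, the source $P$ conditioned on $\tau\notin A(x)$. With $m$ further examples from $P$, simulate a sample from the source $(1-\gamma/4)P'+(\gamma/4)P$. Run the learner on it, and replace $A$ by its pointwise union with the output.

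When the learner succeeds, its output is unsound on $D$-mass at most $4\epsilon/\gamma=1/(16R)$. It also accepts $P'$-mass at least $\gamma(1-\epsilon)-\gamma/4\ge\gamma/2$. Thus, as long as all runs succeed, $A$ is unsound on mass at most $1/16$, and after $R$ runs it rejects $P$-mass at most $(1-\gamma/2)^R<1/16$.

Some run fails with probability at most $R\delta\le1/16$. For $n$ large enough in terms of $m$ and $R$, the probability of stopping while the rejected mass exceeds $1/16$ is at most $1/16$. The final map therefore errs with probability at most $1/4$. By \eqref{eq:nfl}, $\CD(H)\le2R(n+m)<\infty$.
\end{proof}

\begin{corollary}
Let $\gamma\in(0,1)$. A class of finite VC dimension is $\gamma$-TVPAC-learnable if and only if its local star number is finite. This always holds when $\Sigma$ is finite.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:vc}. Necessity follows from Theorem~\ref{thm:char} and Remark~\ref{rem:cd}. The last statement follows from Remark~\ref{rem:s}.
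\end{proof}

\section{Discussion}

At fixed accuracy, a sample complexity linear in $|H|$ requires a star of linear size on a single problem. When stars are small, correct traces alone suffice to learn a trustable verifier with logarithmic dependence on $|H|$. The price is a second factor of $1/\epsilon$, which our lower bounds show to be unavoidable.

Two questions remain open. First, the bounds for finite classes and VC classes are tight in the worst case, but Theorem~\ref{thm:char} leaves a polynomial gap for an individual class. Is the sample complexity at constant accuracy linear in $\CD(H)$, as it is in the multiclass case~\cite{Pab}? Second, our results are statistical. The linear program in Algorithm~\ref{alg} can be very large, and the learners for infinite classes are obtained by compactness. It would be useful to find efficient versions for structured verifier classes.

\appendix
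\section{Examples}

The first example shows that the local star number can be small even when correct traces are plentiful.

\begin{example}[Few relevant rules per problem]\label{ex:rules}
Suppose there is a large library of inference rules, of which at most $k\ge1$ are relevant to any one problem. Each problem has a known set of well-formed traces, and each of these uses a known subset of the relevant rules. A verifier corresponds to a set of valid rules, and it accepts the well-formed traces that use only valid rules. Let $H$ be any finite family of such verifiers. It need not be closed under intersection, and a problem may have $k^T$ correct traces.

In a star of size at least two, each $\tau_i$ is well-formed and uses a rule that is invalid for $h_i$. No other trace of the star uses that rule, since $h_i$ accepts them all. Hence $s(H)\le k$, and Theorem~\ref{thm:finite} gives sample complexity $O\big(\frac1{\eta\epsilon}(\frac k\epsilon\log(2|H|)+\log\frac1\delta)\big)$.
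\end{example}

\noindent The second example separates our bounds from those achievable with soundness on every problem.

\begin{example}[One exceptional type]\label{ex:types}
Let $X=\mathbb N\times\mathbb N$, and call the first coordinate the type of a problem. There are two candidate traces, $\sigma_0$ and $\sigma_1$. The verifier $h_\emptyset$ accepts both on every problem. For each type $\omega$, the verifier $h_{\{\omega\}}$ differs from it only in rejecting $\sigma_1$ on problems of type $\omega$. Here $s(H)=1$ and $V_t(H)=t$, so $V_\infty(H)=\infty$.

For $\epsilon,\eta,\delta$ as in Theorem~\ref{thm:lower}, the sample complexity is
\[
\Theta\left(\frac1{\eta\epsilon}\Big(\frac1\epsilon+\log\frac1\delta\Big)\right).
\]
The upper bound is Theorem~\ref{thm:vc}. The lower bound is Lemma~\ref{lem:lower} with $b=1$ and $q=|\Omega|=\lfloor1/(32\epsilon)\rfloor$, where $\cB$ consists of the sets of size at most one.

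In contrast, a learner that never accepts a faulty trace must reject $\sigma_1$ on every type absent from its sample. Let the target be $h_\emptyset$, let $D$ be uniform over $N$ types, and let the source always show $\sigma_1$. Such a learner then needs at least $(1-\epsilon)N$ examples. This is linear in the size of the subclass $\{h_\emptyset,h_{\{1\}},\dots,h_{\{N\}}\}$, and no finite sample size suffices for the full class.
\end{example}

\end{document}
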